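# OPTIMAL IDENTIFICATION OF A DISJUNCTION OF A FIXED NUMBER OF VARIABLES, FOR LARGE NUMBERS OF TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge2$, and let $n_t$ be the largest $n$ for which a disjunction of $d$ out of $n$ variables can be identified by $t$ adaptive tests. We prove that, for all sufficiently large $t$, $n_t$ is the largest $n$ with $\binom nd\le\binom{n_{t-1}}d+2^{t-1}$. For large $t$, therefore, $n_t$ is within $2$ of the counting bound if $d\ge3$, and within $3$ if $d=2$. The threshold for $t$ depends on $d$ and is not effective.

**1.** Let $f(x_1,\dots,x_n)=\bigvee_{i\in D}x_i$, where $D$ is an unknown set of $d$ indices. Indices will be called *items*. A *test* evaluates $f$ at a vector of $\{0,1\}^n$, which we identify with the set of its ones. The test is *positive* if this set meets $D$, and *negative* otherwise. A *strategy* is a binary tree of tests whose leaves determine $D$. This is adaptive group testing with $d$ defectives. We study the following problem.

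$(P^d)$ Find the largest number $n=n_t$ for which there is a strategy of height at most $t$.

Counting leaves gives $n_t\le i_t$, where $i_t=\max\{n:\binom nd\le2^t\}$. For $d=2$, the strategies of Tošić [11] handle asymptotically $i_t/\sqrt2$ items for even $t$ and $3i_t/4$ items for odd $t$. Better constant ratios were obtained by Chang, Hwang and Lin [3], and by Chang, Hwang and Weng [4], who also treated $d=3$. The best published result known to us for $d=2$ is that of Deppe and Lebedev [5]:
$$n_t\ge\lfloor2^{(t+1)/2}-t2^{t/4}\rfloor .$$
For general $d$, Hwang's algorithm [8] exceeds the counting bound by at most $d-1$ tests, which determines $n_t$ up to a constant factor.

We prove (Theorem 2) that, for every fixed $d\ge2$ and all sufficiently large $t$,
$$n_t=\max\Big\{n:\binom nd\le\binom{n_{t-1}}d+2^{t-1}\Big\}.\tag{1}$$
Thus the familiar restriction on the first test is eventually the only restriction, and one sufficiently late term determines all later ones. We make no claim about (1) for small $t$.

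Section 2 treats some simpler search problems. Sections 3–6 construct a strategy for the situation after one positive test, and Section 7 deduces (1).

Logarithms are binary. **The items of a negative test are deleted from all sets under consideration.** The *candidates* for $D$ are then the $d$-sets meeting every positive test. Items which have belonged to exactly the same tests are *twins*.

**2.** The first lemma is a weak form of a theorem of Triesch [12]. We include its short proof.

**Lemma 1.** *A member of a family of $m$ sets, each of size at most $d$, can be identified by at most $\log m+2d$ tests, using only items occurring in the family.*

*Proof.* Classify the sets by their least item, placing the empty set last. Tests on initial segments of the items perform comparisons among these classes. The alphabetic code of Gilbert and Moore [6] finds a class of $m'$ sets in at most $\log(m/m')+2$ tests. Remove the item found and repeat within the class. There are at most $d$ repetitions, and the logarithms telescope. ∎

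Suppose that all candidates meet each of the disjoint sets $A_1,\dots,A_{d-1}$. A *row* consists of one item from each $A_l$, and a *column* is an item outside their union. A column *completes* a row if together they form a candidate. A candidate is *private* if it contains a column lying in no other candidate. The idea of ending a search with private candidates comes from Chang and Hwang [2].

**Lemma 2.** *Suppose that there are at most $2^t$ candidates, that $J$ of them are not private, and that some row $K$ lies in at least $2d4^dJ$ private candidates. Then $t$ tests suffice.*

*Proof.* As long as tests avoid its row, a private candidate can be sent along any branch by including or omitting its column. This settles $J=0$.

Otherwise put $s=\lceil\log d\rceil$ and $r=\lfloor\log J\rfloor+2d+s$. At least $2^r$ private candidates contain $K$, so $r\le t$. Let the first $t-r$ tests consist of columns of private candidates. Send to the all-negative node the $J$ non-private candidates and $2^r-J$ private candidates containing $K$. Send at most $2^r$ candidates to every other node. These other nodes are settled.

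At the all-negative node, apply Lemma 1 to the sets $D\setminus K$, with $D$ non-private. This takes $r-s$ tests, which avoid $K$ and the private columns. Add private columns to these tests so that each resulting node has exactly $2^s$ candidates.

The set $D\setminus K$ forces into $D$ the items of $K$ from those $A_l$ which it misses. Hence, if a node has $g\ge2$ non-private candidates, they have the form $E\cup\{k\}$, with a common $(d-1)$-set $E$ and distinct $k\in K\setminus E$. In particular $g<2^s$, as the preceding step requires.

A node of this form with $2^s$ candidates is settled by induction on $s$. If $g\le2^{s-1}$, test $2^{s-1}$ private columns. Otherwise test $g-2^{s-1}$ of the items $k$. Either test halves the family and preserves its form. ∎

Next consider a complete binary tree of height $k$, with a set $B_v\subseteq B$ at each inner node $v$, and a set $\Gamma$ of nodes. An element $a\in B$ descends from the root, taking the positive edge at $v$ exactly when $a\in B_v$ or $v\in\Gamma$.

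**Lemma 3.** *Let the elements of $B$ have positive weights with sum $\mu$ and minimum $\mu_{\min}$, and let $k\ge5\log(\mu/\mu_{\min})$. There are sets $B_v$ and a random set $\Gamma$ such that distinct elements always reach distinct leaves, and each leaf receives expected weight $2^{-k}\mu$.*

*Proof.* A node with $B_v=\emptyset$, put into $\Gamma$ by an independent fair coin, halves the expected weight. This settles $|B|=1$ and allows us to extend any branch.

Let $B=\{a,b\}$, with $\mu_a\le\mu_b$. Take the largest $j\ge1$ with $2^{-j}\mu\ge\mu_a$. Define $\tau_l$ by $\mu_a+\tau_l\mu_b=2^{-l}\mu$, so that $\tau_0=1$ and $\frac12>\tau_1>\dots>\tau_j\ge0$. Let $\omega$ be uniform in $(0,1)$. After $l<j$ positive steps, take $B_v=\{a\}$ and put $v\in\Gamma$ if $\omega<\tau_{l+1}$. After $j$ positive steps, take $B_v=\{b\}$ and put $v\in\Gamma$ if
$$\omega>1-\frac{\mu_a-\tau_j\mu_b}{2\mu_a}.$$
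The last fraction lies in $(0,\frac12]$. Each of these nodes halves the expected weight. Reaching the last positive child requires $\omega<\frac12$ for $b$ and $\omega>\frac12$ for $a$. So the elements are separated within $1+\log(\mu/\mu_a)$ steps.

In general, split off an element of weight at least $\mu/3$ if there is one. Otherwise split $B$ into two parts with weights in $[\mu/3,2\mu/3]$. Separate the two parts as if they were single elements. If $\mu'$ is the weight of a part other than the element split off, then $\mu'\le2\mu/3$, and the separation takes at most $2+\log(\mu/\mu')\le5\log(\mu/\mu')$ steps.

By induction both parts have constructions of the remaining height. Below each node reached, use the unions of their sets $B_v$. At most one part has arrived at this node, and we use an independent copy of the $\Gamma$ belonging to that part. ∎

**3.** We turn to the main construction. Its relative loss must be smaller than $1/n$, which is the order of the effect of a single item.

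**Theorem 1.** *For every $d\ge2$ there is $\delta\in(0,1)$ with the following property. Let $0<c<\frac12$, let $n$ be sufficiently large in terms of $d$ and $c$, and let $X$ be a set of items with $cn\le|X|\le(1-c)n$. If the number $m_0$ of $d$-sets meeting $X$ satisfies*
$$m_0\le2^t(1-n^{-1-\delta/2}),$$
*then any one of them can be identified by $t$ tests.*

*Proof.* A *preparation* of $d-1$ phases will produce small disjoint sets $A_1,\dots,A_{d-1}$ met by all candidates. Lemmas 3 and 2 will then finish the search.

Choose positive constants $\alpha,\beta,\varepsilon$ in this order, each sufficiently small in terms of $d$ and its predecessors. Put
$$\delta=\varepsilon/10,\quad L=\log n,\quad h=\lceil\sqrt L\,\rceil,\quad\Theta=2^{L^{2/3}},\quad\nu=4^{-d-1}.$$
We write $a\lesssim b$ for $a\le n^{o(1)}b$, and $a\approx b$ if also $b\lesssim a$. The sign $\asymp$ means equality up to constant factors. All estimates are uniform over the tree. Prescribed fractions of large sets are rounded down. The current number of candidates is $m$.

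Certain tests of the preparation are designated *waiting* tests. Let $w$ count those made so far, and $q$ the positive ones among them. The construction ensures $q=O(\sqrt L)$. The preparation is abandoned if $w$ reaches $w_0=\lceil(1+\delta)L\rceil$.

Assign to a node the probability $\pi$ that $w_0-w$ fair coins show at most $L^{2/3}-q$ heads. This is the average of the values at its two children. Moreover $\pi\ge2^{w-w_0}$, and at the root $\pi=\pi_0\lesssim n^{-1-\delta}$.

Define $c_0$ by $m_0=c_0(1-(1-2\nu)\pi_0)$. The hypothesis gives $c_0\le2^t$. At a node of depth $j$, define $\lambda$ by
$$m=2^{-j}c_0(1-\lambda\pi).$$
The *target* at this node is $2^{-j-1}c_0(1-\lambda\pi^-)$, where $\pi^-$ belongs to the negative child. Call the number of candidates avoiding a test its *negative count*. We shall choose every test of the preparation so that
$$|\text{negative count}-\text{target}|\le m\,n^{-1-2\delta}2^w.\tag{2}$$

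Sections 3–5 form one induction on the number of tests. As long as (2) holds, $\lambda$ changes by $O(n^{-\delta})$ at each step. Consequently there are $O(L)$ steps, $1-3\nu\le\lambda\le1-\nu$, and
$$m\asymp2^{-j}c_0,\qquad \frac\nu2\le\frac{\text{target}}m\le1-\frac\nu2,\tag{3}$$
$$2^{t-j}-m\gtrsim m\,n^{-1-\delta}2^w.\tag{4}$$
If the preparation is abandoned, then $\pi=1$ and $m\le3\nu2^{t-j}$, so Lemma 1 completes the search in time.

**4.** We now describe the preparation. Each test is first chosen approximately, as follows.

Let $V,E$ be disjoint sets. Suppose that all but $o(m)$ candidates meet $V$, that $o(m)$ meet $E$, and that each item of $V$ lies in at most $\Delta=o(m)$ candidates. Give the items of $V$ independent uniform labels in $[0,1]$, and let $V_p$ consist of those with label at most $p$.

For fixed $p$, the number of candidates meeting $V_p\cup E$ has variance at most $dm\Delta$. With probability tending to one, it therefore lies between $(p-o(1))m$ and $(dp+o(1))m$. By (3), some $p\in[\nu/(4d),1-\nu/4]$ gives a negative count within $\Delta$ of the target. By Chernoff's bound, we may also require $V_p$ to contain a fraction $p+O(L^{-2})$ of each of boundedly many specified subsets of size at least $n^\delta$.

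We call $V_p\cup E$ a *cut of $V$ with extra set $E$*. The extra set is empty unless stated otherwise. We always specify $V$ itself and all subsets whose proportions are used below. The corrections of Section 5 change these fractions by $O(L^{-2})$ only. Thus the proportions are preserved, up to $1+o(1)$, through $O(L)$ cuts.

Initially set aside a set $S=Z$ of $\lceil n^{2\alpha}\rceil$ items outside $X$. The set $Z$ will shrink, and $Z_l$ denotes its value after phase $l$. The set $S$ grows at the end of each phase, but $|S|=O(n^{2\alpha})$. Let $Y$ be the set of remaining items outside $S$, and $N=|Y|$. Each phase tests only items of $Y\cup Z$. We shall always have
$$N\gtrsim n2^{-w/2},\quad\text{and hence}\quad N\ge n^{0.49}.\tag{5}$$

At the beginning of phase $i$, the following hold for $l<i$.

**(a)** The sets $A_l\subseteq S$ are disjoint, and each is what remains of a positive test. There is a partition $A_l=B_l\cup W_l$ with $|B_l|\approx n^\varepsilon$ and $|W_l|\lesssim n^{\varepsilon+\beta}$. A subset $M_l\subseteq B_l$, with $|M_l|\ge2^{-O(h)}|B_l|$, lies in every positive test of phase $l$.

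**(b)** If $W_l\ne\emptyset$, phase $l$ has a positive test $I_l\subseteq S$ which avoids $W_l$ and all $A_j$ with $j\ne l$.

**(c)** There is a set $C\subseteq Y$ of twins with $|C|\approx N$. Every positive test of phase $l$ contains $C$ or $B_l$, and it contains $Z_l$ or $A_l$.

For $i=1$ take $C=Y$, and regard the given $X$ as the result of Stage I below. In phase $i$, put
$$s=d-i+1\ge2,\qquad R=\prod_{l<i}|B_l|.$$

By (a) and (b), a set meeting all positive tests has at least $i-1$ items in $S$. If it has exactly $i-1$, they form an element of $B_1\times\dots\times B_{i-1}$. Our upper bounds come from this observation. Sets with a further item in $S$ have one free item fewer in $Y$, and contribute only $O(n^{3\alpha}/N)$ times the stated bound. Our lower bounds use $M_1\times\dots\times M_{i-1}$.

*Stage I.* Make waiting cuts of $Y$ until one is positive, and call that test $X$.

Here $m\approx RN^s$, and each item of $Y$ lies in $\lesssim m/N$ candidates. By (3), a run of $j$ negative answers multiplies $N$ by $\approx2^{-j/s}$. At the end,
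$$|X|\asymp|Y\setminus X|\asymp N,\qquad |C\cap X|\approx|C\setminus X|\approx N.$$
The rest of the phase deletes only $o(N)$ items outside this $X$. Since $s\ge2$, this proves (5).

*Stage II.* Put $\tau=|C\setminus X|/\Theta$. Let $r$ be the largest integer with $\tau n^{-(r-1)\delta}\ge n^\delta$, so that $2\le r\le1/\delta$. This stage consists of *attempts*, and all its tests are waiting tests.

Each attempt takes a *kit* of disjoint sets $T_0,\dots,T_r$, made of items not used in earlier kits of this phase. The set $T_0$ is a fraction $1/L$ of $Z$. For $j\ge1$, the set $T_j$ consists of $\lfloor\tau n^{-(j-1)\delta}\rfloor$ items of $C$ outside the positive test of Stage I. The *old kit* is the kit of the preceding attempt of this phase, as that attempt left it. Let $X_0$ be the value of $X$ when the attempt begins.

After $j-1$ positive answers in the attempt, cut $X$. The extra set consists of a fraction $1/L$ of each of $T_0,\dots,T_j$, together with the whole old kit. If the answer is positive, call the test $P_j$, replace $X,T_0,\dots,T_j$ by their tested parts, and call the new $X$ also $X_j$.

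The attempt *succeeds*, ending the stage, at its $r$-th positive answer. It *fails* at its $h$-th negative answer, and a new attempt begins. If $|X|<n^\varepsilon$ when an attempt begins, the stage ends at once. There are $O(\sqrt L)$ attempts, so enough items are available. Within an attempt, the sets of its kit shrink by factors $L^{O(1)}$.

The first negative answer of an attempt deletes the old kit. This reduces the last positive test preceding the attempt to $X_0$. Let $B$ be the $X_0$ of the preceding attempt while an old kit is present, and the current $X_0$ otherwise. Then $B$ is what remains of a positive test. With $x=|X|$, we have
$$|B|\le2^{O(h)}x,\qquad 2^{-O(h)}RxN^{s-1}\le m\le2^{O(h)}RxN^{s-1}.$$
Only $O(R|B|N^{s-1}/\Theta)=o(m)$ candidates meet the two kits, and every other candidate meets $X$. An item of $X$ lies in $\lesssim m/x$ candidates. So the cuts exist. Also, by (3) and (5),
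$$x\gtrsim n2^{-w}.\tag{6}$$

After a success, put $U_j=C\cap(X_j\setminus X_{j+1})$ for $0\le j<r$. These subsets of $B$ have size $\approx|B|$. For $2\le j\le r$, the construction gives
$$P_j\setminus P_{j-1}\subseteq\text{the original }T_j,\qquad\text{the final }T_j\subseteq(P_j\cap\dots\cap P_r)\setminus P_{j-1}.\tag{7}$$

However the stage ends, let $C'$ consist of the items of $C$ which were in no test and no kit of this phase. They are twins, and $|C'|\approx N$. Now replace $C$ by $T_1$ and $Z$ by $T_0$, taken from the old kit if it is present and from the current kit otherwise. Every positive test of this phase then contains $B$ or $C\cup Z$.

*Stage III.* Put $M=X$ and $W=\emptyset$. While $|B|\ge n^\varepsilon$, make non-waiting cuts of $B\cup W$. After a positive answer, replace $B,W,M$ and the $U_j$ by their tested parts.

There is one *interlude*, provided that $w<\alpha L/2$ when first $|B|\le n^\alpha$. Let $S_i$ be the set $B$ at that moment; by (6), $|S_i|\asymp n^\alpha$. Make waiting cuts of $B$, with a fraction $1/L$ of $Z$ as extra set, until an answer is positive or $w\ge\alpha L/2$. If a positive answer was obtained, make $\lceil\beta L\rceil$ further, non-waiting cuts of $B$, with half of $Z$ as extra set.

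At each positive answer of the interlude, move the untested part of $B$ into $W$, and replace $Z,M$ and the $U_j$ by their tested parts. Let $I_i$ be the last positive test of the interlude. It avoids $W$.

Throughout Stage III, the set $B\cup W$ is what remains of a positive test. A candidate missing $B$ meets both $W$ and the latest positive test of the interlude. These two sets have size $O(n^{2\alpha})$, so such candidates are negligible, as are those meeting $Z$. Hence
$$m\approx R|B|N^{s-1},$$
and the cuts exist with $\Delta\lesssim RN^{s-1}$. By (3), the interlude leaves $|B|\gtrsim n^{\alpha/2-\beta}$. If it had a positive answer, it multiplies $|Z|$ by $\approx n^{-\beta}$ and leaves $|W|\approx n^\beta|B|$. The later cuts preserve this ratio.

End the phase by putting $B_i=B$, $W_i=W$, $M_i=M$ and $A_i=B\cup W$. Add $A_i$ to $S$, and add $S_i$ as well if there was an interlude. Then (a)–(c) hold for the next phase. If $I_i$ exists, then also
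$$I_i\subseteq S_i\cup Z_i.\tag{8}$$
Each attempt has at most $r$ positive answers, and each phase has at most two other positive waiting tests. Thus $q=O(\sqrt L)$, as required.

**5.** We now correct the cuts so that (2) holds.

*Stage III, including the interlude.* Let $2\le j\le r$, $a\in U_{j-1}$ and $a'\in U_{j-2}$. Among the positive tests, only $P_{j-1}$ distinguishes these items, and neither belongs to $P_j$. Suppose that exactly one of them is in the proposed test, and exchange them.

The negative count changes by the number of $(d-1)$-sets of other untested items which form a candidate with $a$ but not with $a'$. Such a set meets $P_j\setminus P_{j-1}$. Conversely, we obtain such sets by taking one item from each $M_l$ with $l<i$, one from the final $T_j$, and $s-2$ from $C'$. By (7), the change is therefore
$$\approx RN^{s-1}n^{-(j-1)\delta},$$
and we may choose its sign.

Use these exchanges for $j=2,\dots,r$ in turn. For each $j$ we need $\lesssim n^\delta$ exchanges, while $\gtrsim n^\varepsilon$ are available in either direction. The final error is
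$$\lesssim RN^{s-2}n^{2\delta}\lesssim m\,n^{2\delta-\varepsilon}/N.$$
By (5), this gives (2).

*Stages I and II, with $w\ge9\delta L$.* By (5), an error $\lesssim m/N$ suffices. In Stage I the cut already has this accuracy. In Stage II, moving an item of the current $T_1$ into or out of the test changes the negative count by $\approx RxN^{s-2}\approx m/N$. We need $\lesssim N/x\lesssim Nn^{-\varepsilon}$ such moves, and $\approx N$ are available in either direction.

*Stages I and II, with $w<9\delta L$.* We vary two sets of twins. In Stage I the first is $C$ and the second is $C'$. In Stage II the first is $C\cap X$ and the second is the current $T_1$. By (5) and (6), each has at least $n^{0.99}$ tested and $n^{0.99}$ untested items. Every positive test containing the second set contains the first.

Let $z$ be the number of untested items in the two sets together, and $v$ the number in the second. Keep the rest of the test fixed. The negative count is then $G(z)-H(v)$, where
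$$G(z)=\sum_{k=0}^s g_k\binom zk,\qquad H(v)=\sum_{k=1}^s h_k\binom vk .$$
For $k\ge1$, the coefficient $g_k$ counts the $(d-k)$-sets $F$ of other untested items which meet all positive tests when an item of the first set is added. The coefficient $h_k$ counts those among them for which an item of the second set does not suffice.

Apart from the negligible sets with a further item in $S$, the sets counted by $g_k$ are exactly the unions of an element of $B_1\times\dots\times B_{i-1}$ with $s-k$ other untested items of $Y$. We determine which of these are counted by $h_k$.

In Stage I, the preceding phase had a successful attempt, by (6). Let $P_r,X_r$ refer to that attempt. The set $F$ is not counted if it meets $X_r$, and it is counted if it avoids $P_r$. Moreover $B_{i-1}\cap P_r=M_{i-1}\subseteq X_r$, and $|Y\cap(P_r\setminus X_r)|=O(N/\Theta)$. Put
$$X^*=X_r,\qquad\rho=1-|M_{i-1}|/|B_{i-1}|,\qquad\theta=1/\Theta.$$
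Here $\rho\asymp1$ and $1-\rho\ge2^{-O(h)}$.

In Stage II, the set $F$ is not counted if it meets $X_0$. Otherwise it is counted, except possibly when it meets both $B$ and the old kit. Put
$$X^*=X_0,\qquad\rho=1,\qquad\theta=|B|/(N\Theta).$$

Let $\bar z$ be the number of all untested items of $Y$. Let $\bar v$ count those which lie neither in $X^*$ nor in the first set of twins. Then $\bar z-z$ and $\bar v-v$ are constants, and $\bar z\asymp\bar v\asymp N$. The descriptions above show that, up to constant terms, $G$ and $H$ are $R\binom{\bar z}s$ and $\rho R\binom{\bar v}s$, with errors $O(\theta RN^{s-k})$ in $g_k$ and $h_k$. Hence, for $j=1,2$ and real arguments within $O(n^{0.9})$ of those given by the cut,
$$G^{(j)}(z)=(1+O(\theta))\frac{R\bar z^{s-j}}{(s-j)!},\qquad H^{(j)}(v)=(1+O(\theta))\frac{\rho R\bar v^{s-j}}{(s-j)!}.$$

Let $z=\varphi(v)$ solve $G(z)-H(v)=\text{target}$, on an interval of length $n^{0.9}$ starting at the value of $v$ given by the cut. There $\varphi$ is initially within $n^{o(1)}$ of the given $z$, and $\varphi'=H'/G'=O(1)$. Also
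$$\varphi''=\frac{H''}{G'}\Big(1-\frac{G''H'^2}{G'^2H''}\Big)=\frac{H''}{G'}\big(1-\rho(\bar v/\bar z)^s+O(\theta)\big).$$
The quantity $1-\rho(\bar v/\bar z)^s$ is at least $2^{-O(h)}$ in Stage I, and at least a constant times $x/N$ in Stage II. In both cases $\theta$ is of smaller order. Since $H''/G'\asymp1/N$, we obtain
$$n^{-1.01}\le\varphi''\le n^{-0.99}.$$

Van der Corput's estimate [7, Theorem 2.2] says that, if $\kappa\le g''\le\Lambda\kappa$ on an interval of length $\ell$, then the sum of $e^{2\pi\mathrm i g(v)}$ over its integers is $O(\Lambda\ell\kappa^{1/2}+\kappa^{-1/2})$. So the average $\sigma_k$ of $e^{2\pi\mathrm i k\varphi(v)}$ on our interval is $O(n^{-1/3})$ for $1\le k\le K=\lfloor n^{1/4}\rfloor$. By the Erdős–Turán inequality [9, Chapter 2], the discrepancy of the numbers $\varphi(v)$ modulo one is
$$O\Big(\frac1K+\sum_{k\le K}\frac{|\sigma_k|}k\Big)=O(n^{-1/4}).$$

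Thus there are integers $v,z$ with $|z-\varphi(v)|=O(n^{-1/4})$. They are realized by moving $O(n^{0.9})$ items. The resulting error is
$$O(RN^{s-1}n^{-1/4})\lesssim m\,n^{-5/4+9\delta}.$$
This proves (2) in the remaining case.

**6.** Suppose that all $d-1$ phases have been completed, and that $t'$ tests remain. Rows and columns now refer to $A_1,\dots,A_{d-1}$. We have $N\lesssim m\le2^{t'}$. The number $\hat R$ of rows is at most $n^{d\beta}$, and at most $d\hat R^2$ candidates have no column. We distinguish two cases.

In the *slack case*, $w\ge\alpha L/2$. Then (4) and (5) give
$$2^{t'}-m\ge n^{\alpha/5}.\tag{9}$$
We redefine $B_l$ to be $A_l$ and call every column *ordinary*.

In the *tight case*, $w<\alpha L/2$. Every phase had an interlude with a positive answer, so
$$|W_l|\approx n^{\varepsilon+\beta},\qquad |Z_l|\lesssim n^{2\alpha-l\beta},\qquad |Z_{d-1}|\approx n^{2\alpha-(d-1)\beta}.$$
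Fix $C_0\subseteq C$ of size $\lceil n^\alpha\rceil$. A column is *ordinary in round $i$* if it lies outside $Z_i\cup C_0\cup\bigcup_lS_l$. By (b) and (8), it completes no row meeting $W_i$.

In both cases put $R=\prod_{l<d}|B_l|$. For $i=d-1,\dots,1$, define
$$\eta_i=R^{-2}2^{-(k_{i+1}+\dots+k_{d-1})},\qquad k_i=\lceil5\log(R^2/\eta_i)\rceil .$$
Then $k=\sum k_i=O(\log R)$. This implied constant, and those in the exponents below, depend only on $d$. We make $d-1$ rounds, the $i$-th consisting of $k_i$ tests.

*Round $i$.* Give $a\in B_i$ a weight equal to the number of current candidates containing $a$ and an ordinary column. Let $\mu$ be the total weight. Call $a$ *light* if its weight is less than $\eta_i\mu/R^2$. Merge all light items with the heaviest item into one element. They contribute at most a fraction $\eta_i$ of its weight. Apply Lemma 3 with height $k_i$.

Each ordinary column $y$ will receive a set $\Gamma_y$ from the support of $\Gamma$. The test at $v$ consists of $B_v$ and the ordinary columns $y$ with $v\in\Gamma_y$. If every $\Gamma_y$ is distributed as $\Gamma$, each leaf receives on average $2^{-k_i}\mu$ candidates with ordinary columns. On average, at most $\eta_i2^{-k_i}\mu$ of them contain a light item.

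We round by the usual linear algebra argument (compare [1]). Allow each column its own distribution on the support of $\Gamma$, and prescribe these $2^{k_i+1}$ expectations. At a vertex of the resulting polytope, at most $2^{k_i+1}$ columns have a distribution not concentrated at one point. Choose their sets arbitrarily from the support. Every count is then within $2^{k_i+1}\hat R$ of its expectation.

In the slack case we use these tests unchanged. After all rounds, each node has $2^{-k}m+O(\hat R^{O(1)})$ candidates. This is at most $2^{t'-k}$ by (9), since $\beta$ is small in terms of $\alpha$.

*Exact halving in the tight case.* We add items to the tests so that each negative count is exactly half the current number of candidates, rounded down. The additions are non-ordinary columns and, at each test, fewer than $R$ items of each $W_l$. We call the latter items *marked*.

We first bound the candidates which disturb the balance. At the end of the preparation, a column of $Z_l\setminus Z_{l+1}$, where $Z_d=\emptyset$, completes no row meeting $W_j$ for $j>l$. This follows from (b) and (8). It therefore completes $\lesssim Rn^{l\beta}$ rows. Hence $\lesssim Rn^{2\alpha}$ candidates have a column in $Z_1$.

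At that time, whether a column of $Z_l$ completes a row does not depend on the row's item in $A_l$. Indeed, (c) takes care of the phases up to $l$, and later phases avoid $A_l$. So any $(k+1)R$ items of $A_l$ meet only a fraction $\lesssim Rn^{-\beta}$ of the candidates with a column in $Z_l$. It follows that, along any branch, the following candidates number at most $\Delta_0=R^{O(1)}n^{2\alpha-\beta}$ in round $i$:

- those with no column, or with a column in $C_0\cup\bigcup_l S_l$;
- those with a column in $Z_i$ and an item in $B_i$;
- those containing a marked item.

Every other candidate either has an ordinary column and follows the planned branch, or has a column in $Z_i$ and is positive exactly when that column is tested.

Call a column of $C_0\cup Z_{d-1}$ *fresh* if it belongs to all positive tests made since the preparation. A fresh column of $Z_{d-1}$ completes every remaining row. A fresh column of $C_0$ completes exactly the remaining rows in $B_1\times\dots\times B_{d-1}$. We shall keep at least a third of the fresh columns of each kind on either side of every test.

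Add half of the fresh columns of each kind to the planned test. Add also a set of the other columns of $Z_i$ which carries half of their candidates, up to an error $\hat R$. The negative count is now within $O(\Delta_0)$ of the desired value.

Let $g\le R$ be the number of remaining rows in $B_1\times\dots\times B_{d-1}$ avoiding the test. We have $g\ge1$, because the negative count exceeds $n^{0.4}$, while only $O(n^{3\alpha})$ candidates lack a column or meet some $W_l$. Mark fewer than $g$ items of each $W_l$ and add them to the test, so that the number of untested items in each $A_l$ is congruent to $1$ modulo $g$. The error is still $O(\Delta_0)$.

An untested fresh column of $C_0$ now contributes exactly $g$ to the negative count. One of $Z_{d-1}$ contributes exactly $g'$, where
$$g'\equiv1\pmod g,\qquad g'\approx Rn^{(d-1)\beta}.$$
Move $O(\Delta_0/g')$ fresh columns of $Z_{d-1}$ into or out of the test to make the error at most $g'$. Move fewer than $g$ more to make it divisible by $g$. Then move at most $g'$ fresh columns of $C_0$ to make it zero.

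The numbers of fresh columns of these two kinds are $\gtrsim3^{-k}n^{2\alpha-(d-1)\beta}$ and at least $3^{-k}n^\alpha$. By the order in which $\alpha,\beta,\varepsilon$ were chosen, we have moved only a fraction $o(1)$ of each. Thus the process continues through all rounds, and again each final node has at most $2^{t'-k}$ candidates.

*End of the search.* In either case, consider a final node, with $m'=(1+o(1))2^{-k}m$ candidates. Call a candidate *regular* if it contains no marked item and, in every round $i$, its column was ordinary and its item of $B_i$ was not light. By Lemma 3, a column lies in at most one regular candidate at this node. The other candidates number at most
$$(1+o(1))\sum_i\eta_i2^{k_{i+1}+\dots+k_{d-1}}m'+O(n^{3\alpha})=O(m'/R^2).$$

The number of non-private candidates is at most twice this number. On the other hand, some row lies in at least $m'/(2R)$ regular private candidates. Since $R\to\infty$, Lemma 2 applies and finishes the search in $t'-k$ tests. This proves Theorem 1. ∎

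**7.** It remains to show that the small margin required in Theorem 1 is eventually always present. We use the following case of the $p$-adic Subspace Theorem of Schlickewei [10]. If $L_1,L_2,L_3$ are independent linear forms in three variables with real algebraic coefficients, and $\sigma>0$, then the nonzero integer vectors $\mathbf x$ satisfying
$$|L_1(\mathbf x)L_2(\mathbf x)L_3(\mathbf x)|\cdot|x_1x_2x_3|_2\le\|\mathbf x\|^{-\sigma}$$
lie in finitely many proper subspaces of $\mathbb Q^3$. Here $|\cdot|_2$ is the $2$-adic absolute value.

Put $\xi_t=(d!\,2^t)^{1/d}$.

**Lemma 4.** *Fix $d\ge2$, $c>0$ and $0<\sigma<1$. Only finitely many triples of positive integers $(t,a,b)$ satisfy*
$$|a-\xi_t|\le c,\qquad |b-\xi_{t-1}|\le c,\qquad\Big|\binom ad-\binom bd-2^{t-1}\Big|\le2^ta^{-1-\sigma}.$$

*Proof.* Suppose that there are infinitely many. We may fix the residue of $t$ modulo $d$. Write $\xi_t=\zeta Q$, where $Q=2^{\lfloor t/d\rfloor}$ and $\zeta$ is constant. Put $\vartheta=2^{1/d}$, $A=2a-d+1$ and $B=2b-d+1$. Then
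$$A=2\zeta Q+O(1),\qquad B=2\zeta Q/\vartheta+O(1).$$
We have $d!\binom ad=(A/2)^d+O(a^{d-2})$, and similarly for $b$. Expanding at $\xi_t$ and $\xi_{t-1}$ gives
$$2A-\vartheta B-2\zeta Q=O(Q^{-\sigma}).\tag{10}$$

Let $d\ge3$. Apply the Subspace Theorem to $(A,B,Q)$, with the form in (10) and the forms $A-2\zeta Q$ and $Q$. Since $Q|Q|_2=1$, infinitely many of our vectors satisfy one nontrivial rational linear relation. Dividing by $Q$ and passing to the limit, we find rationals $c_1,c_2,c_3$, not all zero, with
$$c_1\zeta+c_2\zeta/\vartheta+c_3=0.$$
The exponent of $3$ in $d!$ lies between $1$ and $d-1$, so $\zeta$ and $\zeta/\vartheta$ are irrational. An irrational positive real root of a rational number has a binomial minimal polynomial, and hence trace zero. Taking traces gives $c_3=0$. Then $\vartheta$ is rational, a contradiction.

Let $d=2$. If $\zeta=2$, then $A-4Q$ is a bounded integer. If $\zeta=\sqrt2$, then $B-2Q$ is a bounded integer. Fix its value. By (10), the other of $A,B$, say $V$, satisfies
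$$V-2\sqrt2\,Q-\gamma=O(Q^{-\sigma})$$
for an algebraic constant $\gamma$. Apply the Subspace Theorem to $(V,Q,1)$, with the forms $x_1-2\sqrt2x_2-\gamma x_3$, $x_2$ and $x_3$. A nontrivial rational relation $c_1V+c_2Q+c_3=0$ holds infinitely often. Since $V/Q\to2\sqrt2$, we get $c_1=c_2=0$, and then $c_3=0$, a contradiction. ∎

**Theorem 2.** *For every $d\ge2$ there is $t_0(d)$ such that, for all $t\ge t_0(d)$,*
$$n_t=\max\Big\{n:\binom nd\le\binom{n_{t-1}}d+2^{t-1}\Big\}.$$
*For these $t$, we have $i_t-2\le n_t\le i_t$ if $d\ge3$, and $i_t-3\le n_t\le i_t$ if $d=2$.*

*Proof.* Denote the maximum by $a_t$. The first test of a strategy of height $t$ leaves at most $n_{t-1}$ items untested, and it meets at most $2^{t-1}$ candidates. Hence $n_t\le a_t$.

By Lemma 1 and the counting bound, $n_{t-1}\asymp2^{t/d}$. So $n_{t-1}/a_t$ stays away from both $0$ and $1$. Given $n\in\{a_t-1,a_t\}$ items, test all but $n_{t-1}$ of them. After a negative answer, $t-1$ tests suffice by definition. After a positive answer, they suffice by Theorem 1, provided that
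$$2^{t-1}-\binom nd+\binom{n_{t-1}}d\ge2^{t-1}n^{-1-\delta/2}.\tag{11}$$

For $n=a_t-1$, the left side is at least $\binom n{d-1}\asymp2^t/n$. So $n_t\ge a_t-1$ for large $t$. Put $D_t=2^t-\binom{n_t}d$. It follows that $D_t-D_{t-1}=O(2^{t(d-1)/d})$. Summing gives $D_t=O(2^{t(d-1)/d})$, and thus $n_t=\xi_t+O(1)$.

Now apply Lemma 4 with $a=a_t$, $b=n_{t-1}$ and $\sigma=\delta/2$. For $n=a_t$, the left side of (11) is nonnegative, so the lemma gives (11) for all large $t$. Hence $n_t=a_t$.

Finally, the recurrence gives $D_t<D_{t-1}+\binom{n_t}{d-1}$. Summing once more, we obtain
$$i_t-n_t\le\frac{D_t}{\binom{n_t}{d-1}}\le\frac1{1-2^{-(d-1)/d}}+o(1).$$
The constant on the right is less than $3.42$ for $d=2$, and less than $2.71$ for $d\ge3$. ∎

*Example:* $d=2$, $t=2k-1$. Here $i_t=2^k$. The strategy of [11] handles $(\frac34+o(1))2^k$ variables, and that of [5] handles $\lfloor2^k-(2k-1)2^{(2k-1)/4}\rfloor$. By Theorem 2, at least $2^k-3$ variables can be handled once $k$ is large.
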